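\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\scl}{\diamond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Structure-Preserving Parameterization of\\ Causal Invertible VARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an unconstrained parameterization of causal invertible vector autoregressive moving average (VARMA) models that also parameterizes their sparse and reduced rank submodels. The known bijections onto the Schur-stable matrix polynomials, based on block Toeplitz matrices or on partial autocorrelations, destroy zero patterns and have unbounded derivatives. The known maps that keep zero patterns divide by a spectral radius, and are neither one-to-one nor smooth.

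We construct a real-analytic bijection from Euclidean space onto the Schur-stable polynomials of any dimension and degree. Its inverse is rational, its Jacobian is explicit, and it preserves all zero patterns, signs and ranks of the coefficient matrices. It is tangent to the identity at white noise and can be chosen to have global Lipschitz constant one, whatever the dimension and the degree. This answers the questions on sparse and reduced rank parameterization raised by Roy, McElroy and Linton. Among maps that preserve homogeneous linear restrictions within lags, its trade-off between the Lipschitz constant and the size of the free parameters is optimal up to an absolute factor.

The construction also gives analytic bijections for echelon forms, causal autoregressive random fields and mean square stable mixture autoregressions.\\
\\
\noindent{\bf keywords}: Constrained estimation; Schur stability; sparsity; reduced rank; echelon form; non-expansive map
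\end{abstract}

\section{Introduction}

This article constructs a change of variables that removes the constraints of causality and invertibility from a vector autoregressive moving average (VARMA) model and leaves the structure of its coefficients intact. A coefficient is zero exactly when the corresponding free parameter is zero, and a coefficient matrix has the same rank as the corresponding free matrix. The change of variables is an analytic bijection, and it can be chosen so that the coefficients never move faster than the free parameters. Following Roy, McElroy and Linton \cite{rml}, we call the free parameters \emph{pre-parameters}.

An $m$-dimensional VARMA$(p,q)$ model has $(p+q)m^2$ coefficients, and it is commonly fitted under restrictions. Zeros express Granger non-causality or result from variable selection. Rank restrictions express common dynamics \cite{velu,ahn}. When a moving average part is present, restrictions such as those of the echelon form are needed just to identify the model \cite{hd}. It is therefore useful to be able to impose stability and structure together.

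Without structure, the stable region is well understood. For scalar models it is parameterized by the partial autocorrelations \cite{bns}, and this was extended to vector models in \cite{morf,ak}. The main result of \cite{rml} characterizes Schur-stable matrix polynomials as Yule--Walker solutions of positive definite block Toeplitz systems, and so expresses them through positive definite and orthogonal matrices. Heaps \cite{heaps} related the two constructions and built priors on them. Paulin and Elvira \cite{pe} recently used the partial autocorrelation map, which is a smooth bijection, for large VARMA models. None of these maps preserves zeros. The discussion section of the 2014 version of \cite{rml} leaves open both a sparse parameterization and a reduced rank parameterization for orders above one. Roy and McElroy \cite{rm} later treated the case in which the rank restriction concerns only the last coefficient matrix.

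A second line of work relies on the fact that multiplying the coefficient at lag $j$ by $r^j$ multiplies every root by $r$. Di Natale et al.\ \cite{simba} obtain sparse stable matrices by dividing by the spectral radius. In the work closest to ours, Heaps, Jermyn, Wang and Wilkinson \cite{hjww} apply such a rescaling to autoregressions of any order and obtain spike-and-slab priors on the stationary region. Their map needs an auxiliary parameter, so the pre-parameters are not identifiable. It is undefined when all roots vanish, and it inherits the non-smoothness of the spectral radius. In stability optimization, Diehl, Mombaur and Noll \cite{dmn} avoided this non-smoothness with a smoothed spectral radius, defined by rescaling a matrix until the solution of a Lyapunov equation has a prescribed size.

We take the rescaling, and the use of a Lyapunov equation to choose it, from these papers. We also use the classical idea of stretching a star-shaped set along its rays until it fills the space. Our contribution is a particular rational stretching factor and the properties that we prove for it (Theorem~\ref{thm:main}). To our knowledge it gives the first smooth bijective parameterization of the stable region that preserves sparsity and rank. The least expected property is the global Lipschitz bound, which depends on neither the dimension nor the order, although the stable region is non-convex and its boundary is defined by roots that are not Lipschitz functions of the coefficients. Theorem~\ref{thm:lower} shows that the growth of the stretching factor cannot be reduced, and that the one scalar equation we have to solve cannot be replaced by a formula in radicals. Theorem~\ref{thm:general} extends the result to random fields and mixture autoregressions. Proofs are collected in the Appendix.

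\section{Causal Invertible VARMA Processes with Structure}

This section fixes notation and shows by examples what the existing parameterizations lack.

\subsection{Background}

Let $\{X_t\}$ be an $m$-dimensional process satisfying $\Phi(B)X_t=\Theta(B)Z_t$, where $B$ is the back-shift operator, $\{Z_t\}$ is white noise with positive definite variance $\Sigma$, and
\[
\Phi(z)=1_m-\Phi_1z-\cdots-\Phi_pz^p,\qquad \Theta(z)=1_m+\Theta_1z+\cdots+\Theta_qz^q .
\]
Here $1_m$ is the identity matrix. A sequence $A=[A_1,\ldots,A_k]\in\R^{m\times mk}$ is \emph{Schur-stable}, or simply stable, if all roots of $\det(z^k1_m-A_1z^{k-1}-\cdots-A_k)$ have modulus less than one. We write $\St^m_k$ for the set of stable sequences and $\rho(A)$ for the largest modulus of a root. The model is causal and invertible when $[\Phi_1,\ldots,\Phi_p]$ and $[-\Theta_1,\ldots,-\Theta_q]$ are stable. The variance $\Sigma$ can be parameterized separately through its Cholesky factor, so we concentrate on the coefficients.

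Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, so that $\|A\|^2=\sum_j\|A_j\|^2$. The impulse responses $\Psi_n=\Psi_n(A)$ are given by
\begin{equation}\label{psi}
\Psi_0=1_m,\qquad \Psi_n=\sum_{j=1}^{\min(n,k)}A_j\Psi_{n-j}\quad(n\ge1).
\end{equation}
For $r\ge0$ define the rescaled sequence
\[
r\scl A=[rA_1,r^2A_2,\ldots,r^kA_k].
\]
Then $\Psi_n(r\scl A)=r^n\Psi_n(A)$ and $\rho(r\scl A)=r\rho(A)$.

We call a set $\mathcal M\subset\R^{m\times mk}$ a \emph{structure} if $r\scl A\in\mathcal M$ whenever $A\in\mathcal M$ and $r>0$. Unions, intersections and complements of structures are structures. The following restrictions all define structures.

\medskip\noindent(I) \emph{Homogeneous linear restrictions within lags}: $A_j\in L_j$ for given subspaces $L_1,\ldots,L_k$ of $\R^{m\times m}$. These include every zero pattern, symmetric or Toeplitz coefficients, and network models in which $A_j$ is a combination of known matrices.

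\medskip\noindent(II) \emph{Rank restrictions}: a prescribed rank for each $A_j$, a prescribed rank for $[A_1,\ldots,A_k]$ as in \cite{velu}, or nested column spaces as in \cite{ahn}.

\medskip\noindent(III) \emph{Other nonlinear restrictions}: prescribed signs, Kronecker product coefficients, multiplicative seasonal factorizations, and zero or sign restrictions on the $\Psi_n$.

\subsection{Need for a new parameterization}

The difficulties already appear for $m=2$ and $k=1$. The map of \cite{rml} is $A=V^{1/2}Q(1_m+V)^{-1/2}$, with $V$ positive definite and $Q$ orthogonal. Merging the two factors into a free matrix $W=V^{1/2}Q$, as in \cite{heaps}, gives
\begin{equation}\label{old}
A=W(1_m+WW')^{-1/2}.
\end{equation}
If $W=\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$, no entry of $A$ is zero. If $W=\left(\begin{smallmatrix}0&t\\s&0\end{smallmatrix}\right)$ with $s,t>0$, the $(1,2)$ entry of $A$ is $t/\sqrt{1+s^2}$. Letting $t$ grow shows that \eqref{old} is not uniformly continuous. The partial autocorrelation maps of \cite{ak,heaps,pe}, with unit innovation variance, agree with \eqref{old} on this second family.

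The map of \cite{hjww} is $A=\{u/\rho(W)\}\scl W$, with an auxiliary parameter $u\in(0,1)$. It preserves zeros, but is constant along each curve $r\mapsto r\scl W$. On the family just considered its $(1,2)$ entry is $u\sqrt{t/s}$, which is unbounded as $s\to0$. Its range omits all models with $\rho(A)=0$, among them white noise and all strictly triangular models.

\section{First order vector autoregression}

For the VAR$(1)$ model the solution has a particularly simple form. If $A\in\St^m_1$, the Stein equation $V=A(V+1_m)A'$ has the unique solution
\[
V(A)=\sum_{n\ge1}A^nA'^{\,n}.
\]
This is the matrix $V$ of \cite{rml}, and the inverse of \eqref{old} is $W=A\{1_m+V(A)\}^{1/2}$. Zeros are lost because the multiplier is a matrix. We replace it by a scalar.

\begin{proposition}\label{prop:var1}
For every $m\ge1$, the rational map
\[
A\longmapsto W=\{1+\tr V(A)\}\,A
\]
is a bijection from $\St^m_1$ onto $\R^{m\times m}$ with a real-analytic inverse. If $A$ and $\widetilde A$ are mapped to $W$ and $\widetilde W$, then
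\[
\|A-\widetilde A\|\le\|W-\widetilde W\|.
\]
\end{proposition}

The map is a bijection because $\tr V(rA)=\sum_{n\ge1} r^{2n}\|A^n\|^2$ is non-decreasing in $r$ and diverges if $rA$ reaches the boundary of $\St^m_1$. The inequality has a different source. The cosine of the angle between $A\neq0$ and the gradient of $\tr V$ at $A$ is at least $1/\{1+\tr V(A)\}$, in every dimension, and the multiplier is large enough to make up for this angle.

\section{Parameterization of Structured VARMA$(p,q)$}

We first treat a single polynomial of arbitrary degree. We then apply the result to VARMA models, examine its optimality, and extend it to other notions of stability.

\subsection{Schur-stable polynomials}

For $A\in\St^m_k$ and a fixed constant $\gamma>0$, define
\begin{equation}\label{fh}
f(A)=\sum_{j=1}^k j\|A_j\|^2+\sum_{n\ge1}\|\Psi_n\|^2,\qquad h(A)=1+\gamma f(A),
\end{equation}
and take as pre-parameters
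\begin{equation}\label{phi}
\varphi(A)=h(A)\scl A=[\,h(A)A_1,\ h(A)^2A_2,\ \ldots,\ h(A)^kA_k\,].
\end{equation}
The infinite sum in \eqref{fh} is computed from one linear system. Let $C$ be the companion matrix with first block row $A$, let $J=[1_m,0,\ldots,0]'$, and let $U$ solve
\begin{equation}\label{stein}
U-CUC'=JJ'.
\end{equation}
This $U$ is the block Toeplitz matrix of \cite{rml}. Since $\Psi_n=J'C^nJ$,
\begin{equation}\label{trace}
\sum_{n\ge1}\|\Psi_n\|^2=\tr(J'UJ)-m.
\end{equation}

\begin{thm}\label{thm:main}
Let $m,k\ge1$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] The map $\varphi$ is rational, and it is a bijection from $\St^m_k$ onto $\R^{m\times mk}$. Its inverse $\vartheta$ is real-analytic. One has $\vartheta(W)=r\scl W$, where $r$ is the unique number in $(0,1]$ such that $r\scl W$ is stable and
\begin{equation}\label{scalar}
r\,h(r\scl W)=1.
\end{equation}
\item[(b)] For every structure $\mathcal M$, $\vartheta(\mathcal M)=\mathcal M\cap\St^m_k$.
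\item[(c)] The map $\vartheta$ fixes the origin and its derivative there is the identity. For all $W$ and $\widetilde W$,
\[
\|\vartheta(W)-\vartheta(\widetilde W)\|\le\Lambda_\gamma\|W-\widetilde W\|,\qquad
\Lambda_\gamma=\begin{cases}1,&\gamma\ge12,\\ 1+1/\gamma,&0<\gamma<12.\end{cases}
\]
\item[(d)] Let $L=L_1\times\cdots\times L_k$ be a product of subspaces and put $w=\sum_j j\dim L_j$. The restriction $\varphi:L\cap\St^m_k\to L$ has Jacobian determinant
\begin{equation}\label{jac}
\Delta_L(A)=h(A)^{w}\Big\{1+\frac{2\gamma}{h(A)}\Big(\sum_{j=1}^kj^2\|A_j\|^2+\sum_{n\ge1}n\|\Psi_n\|^2\Big)\Big\}.
\end{equation}
\end{enumerate}
\end{thm}

The map does not depend on $\mathcal M$. A stable model with any zero pattern and $d$ free coefficients is parameterized by $\R^d$, and the parameterizations for different patterns agree wherever the patterns overlap. Likewise, the stable sequences with prescribed ranks are parameterized by all sequences with those ranks. This settles both questions from \cite{rml}. The constant one in (c) is the smallest possible for a map that is tangent to the identity.

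The first sum in \eqref{fh} is included for the sake of (c). Its gradient is twice $[A_1,2A_2,\ldots,kA_k]$, which is the tangent to the curve $r\mapsto r\scl A$ at $r=1$. In the proof, this alignment lets us complete a square and remove all dependence on $k$.

\begin{remark}
Fix $W$ and $0<r<\min\{1,1/\rho(W)\}$. The left side of \eqref{scalar} tends to $r<1$ as $\gamma\to0$. Since it is increasing in $r$, the solution of \eqref{scalar} tends to $\min\{1,1/\rho(W)\}$. For small $\gamma$, therefore, $\vartheta$ is a bijective and analytic approximation of the rule that leaves a stable model alone and shrinks an unstable one to the boundary.
\end{remark}

\subsection{Identified VARMA models}

We rescale the autoregressive and moving average polynomials by a common factor. This replaces the transfer function $K(z)=\Phi(z)^{-1}\Theta(z)$ by $K(rz)$, so it neither creates nor removes common factors.

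We recall two standard ways of identifying the model. Hannan's conditions \cite{hannan} require that $[\Phi(z),\Theta(z)]$ have rank $m$ for every complex $z$, and that $[\Phi_p,\Theta_q]$ have rank $m$. For the echelon form, fix Kronecker indices $n_1,\ldots,n_m$ with maximum $k\ge1$. Let $\mathcal E$ be the set of pairs
\[
\Phi(z)=\Phi_0-\sum_{j=1}^k\Phi_jz^j,\qquad\Theta(z)=\Phi_0+\sum_{j=1}^k\Theta_jz^j
\]
with $\Phi_0$ unit lower triangular and with the zero pattern prescribed by these indices. The free entries identify $\mathcal E$ with a Euclidean space. Let $\mathcal E^\circ$ be the subset on which the polynomial matrix
\begin{equation}\label{forward}
\diag(z^{n_1},\ldots,z^{n_m})\,[\Phi(1/z),\Theta(1/z)]
\end{equation}
has rank $m$ for every complex $z$. It is known \cite[Section 2.5]{hd} that $\mathcal E^\circ$ is open and dense in $\mathcal E$, and that $(\Phi,\Theta)\mapsto\Phi^{-1}\Theta$ maps it bijectively onto the rational transfer functions with $K(0)=1_m$ and the given indices.

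\begin{corollary}\label{cor:varma}
\begin{enumerate}
\item[(a)] There is an analytic diffeomorphism from $\R^{(p+q)m^2}$ onto the coefficients of the causal invertible VARMA$(p,q)$ models with Lipschitz constant at most $\Lambda_\gamma$. It and its inverse preserve the zeros, signs and ranks of all coefficient matrices, as well as Hannan's conditions.
\item[(b)] There is an analytic diffeomorphism from $\mathcal E$ onto the causal invertible pairs in $\mathcal E$ that preserves zeros, signs and ranks. It induces a bijection from $\mathcal E^\circ$ onto the transfer functions with $K(0)=1_m$ and the given indices for which $K$ and $K^{-1}$ have no poles in $|z|\le1$.
\end{enumerate}
\end{corollary}

\subsection{Optimality}

The map $\vartheta$ has two costs: the pre-parameters are inflated by powers of $h$, and equation \eqref{scalar} has to be solved. Both are forced by the linear restrictions in (I). Say that a map $g:\R^{m\times m}\to\St^m_1$ \emph{respects linear restrictions} if $g(L)=L\cap\St^m_1$ for every subspace $L$. A parameterization of any order that satisfies Theorem~\ref{thm:main}(b) for the structures in (I) yields such a map when the lags beyond the first are set to zero. It is therefore enough to consider $k=1$.

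\begin{thm}\label{thm:lower}
Let $g:\R^{m\times m}\to\St^m_1$ respect linear restrictions.
\begin{enumerate}
\item[(a)] Suppose that $m\ge2$ and that $g$ has Lipschitz constant $\Lambda$. For each $H>0$ there is a stable $A$ with $f(A)=H$ such that every solution of $g(W)=A$ satisfies
\[
\|W\|\ge\frac{H}{16\Lambda}\|A\|.
\]
\item[(b)] If $m\ge5$, then $g$ is not given by any formula, valid for all $W$, that is built from the entries of $W$ and real constants by finitely many arithmetic operations and extractions of real roots.
\end{enumerate}
\end{thm}

By (a), the inflation factor of a Lipschitz parameterization must grow at least linearly in $f$ in the worst case, and ours is linear in $f$. More precisely, for $k=1$ our map inflates by at most a factor of two on the set $\{f\le1/\gamma\}$. Any $g$ with this property has $\Lambda\ge1/(32\gamma)$, while $\Lambda_\gamma\le2/\gamma$ for $\gamma\le1$. Part (b) excludes, in particular, any finite recursion of matrix products, inverses and Cholesky factorizations of the kind available without structure.

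\begin{remark}\label{rem:cross}
No continuous map can preserve all linear restrictions that link different lags. Take $m=1$ and $k=4$, and let $A$ correspond to the polynomial $(z+0.8)^4$. Both $0$ and $A$ are stable. Their midpoint corresponds to $\{z^4+(z+0.8)^4\}/2$, which has the root $0.8/(e^{i\pi/4}-1)$ of modulus greater than $1.04$. The stable part of the line through $0$ and $A$ is thus disconnected, and is not a continuous image of any Euclidean space.
\end{remark}

\subsection{Generalized stability}\label{sec:general}

The proof of Theorem~\ref{thm:main} uses very little about matrices. Let $\G_1,\G_2,\ldots$ be finite-dimensional real inner product spaces with associative bilinear products $\G_a\times\G_b\to\G_{a+b}$ such that
\begin{equation}\label{submult}
\|FG\|\le\|F\|\,\|G\|.
\end{equation}
Adjoin a unit $1$ of norm one and put $\G_0=\R1$. For $A\in\G_1\times\cdots\times\G_k$, define $\Psi_n\in\G_n$ by \eqref{psi} with $\Psi_0=1$, and let
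\[
\St=\Big\{A:\ \sum_{n\ge1}\|\Psi_n\|^2<\infty\Big\}.
\]

\begin{thm}\label{thm:general}
The set $\St$ is open, and the map $\varphi$ defined by \eqref{fh} and \eqref{phi} is real-analytic on it. All assertions of Theorem~\ref{thm:main} other than rationality hold, with the same constants, when $\St^m_k$ and $\R^{m\times mk}$ are replaced by $\St$ and $\G_1\times\cdots\times\G_k$.
\end{thm}

We give two applications. The first is the random field
\[
X_t=\sum_{1\le|\alpha|\le k}A_\alpha X_{t-\alpha}+Z_t,\qquad t\in\mathbb Z^d,
\]
where $\alpha$ runs over multi-indices with non-negative entries. We call it causal if $\det(1_m-\sum_\alpha A_\alpha z^\alpha)$ has no zero on the closed unit polydisc. Already for $d=2$ and $m=1$, positive definiteness of the corresponding Toeplitz matrix does not guarantee a causal model with those covariances \cite{gw}.

The second is the mixture autoregression
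\[
X_t=\sum_{j=1}^kA_j(s_t)X_{t-j}+Z_t .
\]
Here the regimes $s_t$ are independent, take finitely many values with fixed positive probabilities $\pi_s$, and are independent of $\{Z_t\}$. We call the model mean square stable if its expansion in $Z_t,Z_{t-1},\ldots$ converges in mean square. Individual regimes may then be explosive, so their partial autocorrelations cannot cover the parameter space \cite{rb}.

\begin{corollary}\label{cor:other}
The causal random fields and the mean square stable mixture autoregressions are each the image of their full coefficient space under an analytic diffeomorphism that preserves the zeros, signs and ranks of all coefficient matrices. Its Lipschitz constant is at most $\Lambda_\gamma$ for the norms whose squares are, respectively,
\[
\sum_\alpha\|A_\alpha\|^2\prod_{i=1}^d(1+\alpha_i)^2\qquad\text{and}\qquad\sum_{j,s}\pi_s\|A_j(s)\|^2 .
\]
\end{corollary}

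\section{Numerical computation}

Evaluating $\vartheta$ and its derivative requires only Stein equations and a one-dimensional search. We describe the steps for a single polynomial.

\medskip\noindent{\bf Algorithm for computing $A$ from $W$}
\begin{enumerate}
\item For a trial value $r\in(0,1]$, solve \eqref{stein} for $r\scl W$. By Stein's criterion for companion matrices (see \cite{rml}), $r\scl W$ is stable exactly when there is a positive definite solution. In that case compute $h(r\scl W)$ from \eqref{fh} and \eqref{trace}.
\item The trial value is too large if $r\scl W$ is unstable or if $r\,h(r\scl W)>1$. Use this test to locate the root of \eqref{scalar} by bisection.
\item Return $A=r\scl W$. Taking the lower end of the bisection interval gives a stable sequence after any number of steps.
\end{enumerate}
The search can be accelerated. Since $h(e^s\scl W)$ is a sum of exponentials in $s$ with non-negative coefficients and rates, the function $F(s)=s+\log h(e^s\scl W)$ is convex and has slope at least one. Hence $|F(s)|$ bounds the error in $s$. Newton's method, started at a stable point with $F(s)>0$, decreases monotonically to the root.

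\subsection{Maximum likelihood}

Let $\ell$ be a smooth log-likelihood on $\St^m_k$, and let $L$ be as in Theorem~\ref{thm:main}(d). Maximizing $\ell$ over $L\cap\St^m_k$ is equivalent to maximizing $\ell\circ\vartheta$ over the linear space $L$. Because $\vartheta$ is a diffeomorphism, the critical points and local maxima of the two problems correspond one-to-one.

For the gradient, let $A=\vartheta(W)$, put $u=[A_1,2A_2,\ldots,kA_k]$, and let $Y$ solve $Y-C'YC=JJ'$. Differentiating \eqref{stein} gives $\nabla h=2\gamma(u+J'YCU)$. Inverting the derivative of $\varphi$, displayed in \eqref{dphi} below, then gives
\[
\nabla_{W_j}(\ell\circ\vartheta)=h^{-j}\Big\{\nabla_{A_j}\ell-\frac{\langle u,\nabla\ell\rangle}{h+\langle u,\nabla h\rangle}\,\nabla_{A_j}h\Big\},
\]
which is projected onto $L_j$. By Theorem~\ref{thm:main}(c), the norm of the full gradient is at most $\Lambda_\gamma\|\nabla\ell\|$.

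\subsection{Bayesian prior specification}

Any prior on $W$ induces a prior on $\St^m_k$ that gives each measurable structure the same probability. Inclusion probabilities and rank probabilities can therefore be specified exactly, as they can with the map of \cite{hjww}. Bijectivity and the Lipschitz bound give the following additional properties.

\begin{proposition}\label{prop:prior}
Let $L$ be as in Theorem~\ref{thm:main}(d), with dimension $d\ge1$. Let $W$ have density $\pi$ on $L$, and put $A=\vartheta(W)$. Then $A$ has density $\pi\{\varphi(A)\}\Delta_L(A)$ on $L\cap\St^m_k$. If $W$ is $N(0,\sigma^21_d)$ in orthonormal coordinates on $L$, then for every real $1$-Lipschitz function $T$, every $A^0\in L\cap\St^m_k$ and every $\epsilon>0$,
\begin{align*}
P\{|T(A)-\mathbb ET(A)|\ge\epsilon\}&\le2\exp\{-\epsilon^2/(2\sigma^2\Lambda_\gamma^2)\},\\
P(\|A-A^0\|\le\epsilon)&\ge\exp\{-\|\varphi(A^0)\|^2/(2\sigma^2)\}\;P\{\chi^2_d\le\epsilon^2/(\sigma^2\Lambda_\gamma^2)\}.
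\end{align*}
\end{proposition}

The prior density of the coefficients themselves is thus known on every sparse submodel, with its normalizing constant and with no auxiliary variable to integrate out.

\section{Discussion}

A single rescaling of the lags, by a factor that is a rational function of the coefficients, parameterizes the stable region together with its sparse, reduced rank and echelon submodels. The resulting map is analytic and bijective. For polynomials with identity constant term it is also globally Lipschitz, uniformly in the dimension and the order.

Our results are theoretical, and we have not compared estimators numerically. In practice the choice of $\gamma$ will matter. A large value makes the map non-expansive but produces very large pre-parameters at high lags. A value of order $1/(kH)$ keeps all the factors $h^j$ bounded on $\{f\le H\}$, at the price of a larger Lipschitz constant. Theorem~\ref{thm:lower} shows that a trade-off of this kind is unavoidable when all linear restrictions within lags are to be preserved. We do not know whether a map that preserves only zero patterns can do better. Restrictions that link different lags need other methods in general, by Remark~\ref{rem:cross}.

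\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lemma}{0}

We first prove two lemmas in the setting of Section~\ref{sec:general}. The matrix case is $\G_n=\R^{m\times m}$ for $n\ge1$, with the unit acting as $1_m$. For $A\in\St$ write $x_n=\|\Psi_n\|$ for $n\ge1$, set $x_0=1$, and put
\[
v=\sum_{n\ge1}x_n^2,\qquad E=\sum_{n\ge1}n\,x_n^2,\qquad u=[A_1,2A_2,\ldots,kA_k].
\]
The derivative of a function $F$ at $A$ in the direction $\xi=[\xi_1,\ldots,\xi_k]$ is denoted by $dF(\xi)$, and we set $\lambda(\xi)=dv(\xi)/2$.

\begin{lemma}\label{lem:analytic}
The set $\St$ is open and $v$ is real-analytic on it. Moreover, $\lambda(u)=E<\infty$ and
\begin{equation}\label{lambda}
|\lambda(\xi)|\le\sum_{j=1}^k\|\xi_j\|\sum_{a,b\ge0}x_ax_bx_{a+b+j}.
\end{equation}
In the matrix case, $\St=\St^m_k$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the space of formal sums $F=\sum_{n\ge0}F_n$ with $F_n\in\G_n$ and $\|F\|_1=\sum_n\|F_n\|<\infty$. By \eqref{submult} it is a unital Banach algebra. Identify $A$ with $\sum_jA_j$. In the algebra of all formal sums, $1-A$ has the two-sided inverse $\sum_{l\ge0}A^l$, and by \eqref{psi} this inverse is $\Psi=\sum_n\Psi_n$. We claim that
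\begin{equation}\label{equiv}
A\in\St\iff 1-A\text{ is invertible in }\mathcal W\iff\sum_n\|\Psi_n\|<\infty.
\end{equation}
The last two conditions are equivalent by the preceding sentence, and they imply the first. Conversely, let $A\in\St$, so that $x_n\to0$. For $N>k$ put $P=\sum_{n<N}\Psi_n$. By \eqref{psi},
\[
(1-A)P=1-R,\qquad R=\sum_{j=1}^k\ \sum_{n=N-j}^{N-1}A_j\Psi_n .
\]
For large $N$ we have $\|R\|_1<1$. Then $P(1-R)^{-1}\in\mathcal W$ is a right inverse of $1-A$, so it equals $\Psi$. This proves \eqref{equiv}.

The invertible elements of a Banach algebra form an open set, on which inversion is analytic by the Neumann series. Hence $\St$ is open, and $A\mapsto\Psi\in\mathcal W$ is analytic with derivative $\xi\mapsto\Psi\xi\Psi$. Since $v$ is a continuous quadratic form in $\Psi$, it is analytic, and
\[
\lambda(\xi)=\sum_{j=1}^k\sum_{a,b\ge0}\langle\Psi_{a+b+j},\Psi_a\xi_j\Psi_b\rangle .
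\]
Now \eqref{lambda} follows from \eqref{submult}. By openness, the power series $v(r\scl A)=\sum_{n\ge1}r^{2n}x_n^2$ converges for some $r>1$. Differentiating it at $r=1$ gives $\lambda(u)=E<\infty$.

Consider the matrix case. If $A\in\St^m_k$, then $(1_m-\sum_jA_jz^j)^{-1}$ is holomorphic on a neighborhood of $|z|\le1$, so its Taylor coefficients $\Psi_n$ decay geometrically. If $A\in\St$, then by \eqref{equiv} the series $\sum_n\Psi_nz^n$ converges on $|z|\le1$ and inverts $1_m-\sum_jA_jz^j$ there. Thus $\St=\St^m_k$.
\end{proof}

\begin{lemma}\label{lem:bij}
Let $c_1\ge0$, $c_2>0$ and $h(A)=1+c_1\sum_jj\|A_j\|^2+c_2v(A)$. Then $\varphi(A)=h(A)\scl A$ is an analytic diffeomorphism from $\St$ onto $\G_1\times\cdots\times\G_k$. Its inverse is $W\mapsto r\scl W$, where $r\in(0,1]$ is the unique solution of \eqref{scalar} with $r\scl W\in\St$. Its derivative is
\begin{equation}\label{dphi}
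d\varphi(\xi)=h\scl\eta,\qquad\text{where }\ \eta=\xi+\tau u,\quad\tau=dh(\xi)/h .
\end{equation}
\end{lemma}

\begin{proof}
Fix $W$. The set of $r\ge0$ with $r\scl W\in\St$ is the set on which $\sum_{n\ge1}r^{2n}\|\Psi_n(W)\|^2$ converges. It is an interval containing $0$, and it is open in $[0,\infty)$ by Lemma~\ref{lem:analytic}. Hence it is $[0,r_*)$ for some $0<r_*\le\infty$. On this interval $h(r\scl W)$ is continuous, non-decreasing and at least one. If $r_*<\infty$, the series diverges at $r_*$, so $h(r\scl W)\to\infty$ as $r\uparrow r_*$ by monotone convergence. In either case $r\,h(r\scl W)$ increases strictly from $0$ to $\infty$. Thus \eqref{scalar} has exactly one solution, and that solution is at most one.

The equation $\varphi(A)=W$ says precisely that $A=r\scl W$ with $r=1/h(A)$. Therefore $\varphi$ is a bijection with the stated inverse.

Differentiating $h^jA_j$ gives $h^j\{\xi_j+jA_j\,dh(\xi)/h\}$, which is \eqref{dphi}. The map $\xi\mapsto\eta$ is a perturbation of the identity of rank at most one. Its determinant is
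\begin{equation}\label{det}
1+dh(u)/h=1+2(c_1\|u\|^2+c_2E)/h\ge1 .
\end{equation}
So $d\varphi$ is invertible everywhere, and the inverse of $\varphi$ is analytic by the inverse function theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var1}]
Apply Lemma~\ref{lem:bij} with $k=1$, $c_1=0$ and $c_2=1$, so that $h=1+\tr V(A)=\sum_{n\ge0}x_n^2$ and $u=A$. Since $\R^{m\times m}$ is convex, it remains to show that $\|\xi\|\le\|d\varphi(\xi)\|=h\|\eta\|$ at every $A$. This is clear at $A=0$, so let $A\ne0$.

Each $n\ge1$ can be written as $a+b+1$ with $a,b\ge0$ in exactly $n$ ways. By \eqref{lambda} and the Cauchy--Schwarz inequality, $|\lambda(\eta)|\le h\sqrt E\,\|\eta\|$. Also $\|A\|=x_1\le\sqrt E$ and $\lambda(A)=E$. Hence $P\eta=\lambda(\eta)A/E$ defines a non-zero idempotent operator of norm at most $h$. An idempotent operator $P\ne0,I$ on a Euclidean space has the same norm as $I-P$ (see \cite{szyld}), so $I-P$ also has norm at most $h$.

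Substituting $\xi=\eta-\tau A$ in $h\tau=2\lambda(\xi)$ gives $\tau=2\lambda(\eta)/(h+2E)$. With $\theta=2E/(h+2E)\in(0,1)$, we obtain
\[
\xi=\eta-\theta P\eta=(1-\theta)\eta+\theta(I-P)\eta .
\]
Therefore $\|\xi\|\le(1-\theta+\theta h)\|\eta\|\le h\|\eta\|$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:general}]
Openness, analyticity and part (a) follow from Lemmas~\ref{lem:analytic} and \ref{lem:bij} with $c_1=c_2=\gamma$. In the matrix case $\varphi$ is rational by \eqref{trace}, because \eqref{stein} is a nonsingular linear system whose coefficients are polynomials in $A$.

Both $\varphi$ and $\vartheta$ send each point to a positive rescaling of itself. So $\vartheta(\mathcal M)\subset\mathcal M\cap\St$ and $\varphi(\mathcal M\cap\St)\subset\mathcal M$, which gives (b).

For (d), note that $u\in L$ when $A\in L$. The map $\xi\mapsto\eta$ therefore acts on $L$, with determinant \eqref{det}. The map $\eta\mapsto h\scl\eta$ has determinant $h^w$ on $L$. The product of the two is \eqref{jac}.

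It remains to prove (c). At $A=0$ we have $h=1$ and $u=0$, so $d\varphi$ is the identity. Let $A\ne0$, so that $h>1$. Fix $\xi$, and let $\eta$ and $\tau$ be as in \eqref{dphi}. Then
\begin{equation}\label{Q}
\|d\varphi(\xi)\|^2=\|\eta\|^2+Q,\qquad Q=\sum_{j=1}^k(h^{2j}-1)\|\eta_j\|^2 .
\end{equation}

\emph{Step 1: a bound for $\|\xi\|$ in terms of $\lambda(\eta)$.} By \eqref{fh}, $dh(\xi)=2\gamma\{\langle u,\xi\rangle+\lambda(\xi)\}$. Substituting $\xi=\eta-\tau u$ in $h\tau=dh(\xi)$ and using $\lambda(u)=E$ gives
\[
\langle u,\eta\rangle=\tau\Big(\frac h{2\gamma}+\|u\|^2+E\Big)-\lambda(\eta).
\]
Hence
\begin{align}
\|\xi\|^2&=\|\eta\|^2-2\tau\langle u,\eta\rangle+\tau^2\|u\|^2\nonumber\\
&=\|\eta\|^2+2\tau\lambda(\eta)-\tau^2\big(h/\gamma+\|u\|^2+2E\big)\nonumber\\
&\le\|\eta\|^2+\frac{\lambda(\eta)^2}{h/\gamma+2E}.\label{step1}
\end{align}
In the last line we dropped $\|u\|^2$ and maximized over $\tau$.

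\emph{Step 2: a bound for $\lambda(\eta)$ in terms of $Q$.} Split the sum \eqref{lambda}, with $\eta$ in place of $\xi$, into three parts and apply the Cauchy--Schwarz inequality to each. The terms with $a=b=0$ contribute $\sum_j\|\eta_j\|x_j\le\sqrt v\,\|\eta\|$. For fixed $j$, the terms of the inner sum in which exactly one of $a,b$ is zero add up to $2\sum_{a\ge1}x_ax_{a+j}\le2v$. For fixed $j$, the remaining terms satisfy
\[
\sum_{a,b\ge1}x_ax_bx_{a+b+j}\le v\Big(\sum_{a,b\ge1}x_{a+b+j}^2\Big)^{1/2}\le v\sqrt E,
\]
because $n=a+b+j$ has at most $n$ solutions $(a,b)$. Thus
\begin{equation}\label{three}
|\lambda(\eta)|\le\sqrt v\,\|\eta\|+v\,(2+\sqrt E)\sum_j\|\eta_j\| .
\end{equation}
Put $\delta=h^2-1$. Since $h^{2j}-1\ge\delta h^{2j-2}$ and $\sum_{j\ge1}h^{2-2j}=h^2/\delta$,
\[
\|\eta\|\le\sqrt{Q/\delta},\qquad
\sum_j\|\eta_j\|\le\Big(Q\sum_{j\ge1}\frac1{h^{2j}-1}\Big)^{1/2}\le\frac{h\sqrt Q}{\delta}.
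\]
Also $\delta=(h-1)(h+1)\ge\gamma v(h+1)$. Inserting these bounds in \eqref{three},
\[
|\lambda(\eta)|\le\sqrt Q\,\Big\{\frac1{\sqrt{\gamma(h+1)}}+\frac{2h}{\gamma(h+1)}+\frac{h\sqrt E}{\gamma(h+1)}\Big\}.
\]
Apply $h(h+1)\ge2$ to the first term, $h+1\ge2\sqrt h$ to the second, and $h<h+1$ to the third. The expression in braces is then at most
\[
\Big(\frac1{\sqrt2}+\frac1{\sqrt\gamma}\Big)\sqrt{h/\gamma}+\frac1{\sqrt2\,\gamma}\sqrt{2E}.
\]
One more application of the Cauchy--Schwarz inequality yields
\begin{equation}\label{step2}
\lambda(\eta)^2\le\kappa_\gamma\,(h/\gamma+2E)\,Q,\qquad
\kappa_\gamma=\Big(\frac1{\sqrt2}+\frac1{\sqrt\gamma}\Big)^2+\frac1{2\gamma^2}.
\end{equation}

\emph{Step 3: conclusion.} By \eqref{Q}, \eqref{step1} and \eqref{step2},
\[
\|\xi\|^2\le\|\eta\|^2+\kappa_\gamma Q\le\max(1,\kappa_\gamma)\,\|d\varphi(\xi)\|^2 .
\]
The constant $\kappa_\gamma$ decreases in $\gamma$, and $\kappa_{12}=\frac12+\frac1{\sqrt6}+\frac1{12}+\frac1{288}<0.996$. For every $\gamma>0$ we have $\kappa_\gamma\le1+2/\gamma+1/(2\gamma^2)\le(1+1/\gamma)^2$. So the derivative of $\vartheta$ has operator norm at most $\Lambda_\gamma$ everywhere. The domain of $\vartheta$ is a linear space, and integrating along the segment from $W$ to $\widetilde W$ gives (c).
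\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:varma}]
For (a), let $k=\max(p,q)$, pad the shorter polynomial with zeros, and put $A_j=\diag(\Phi_j,-\Theta_j)$. Such sequences form a product of subspaces in dimension $2m$, and $A$ is stable exactly when the model is causal and invertible. Theorem~\ref{thm:main} gives the diffeomorphism and the Lipschitz bound. The map and its inverse replace $(\Phi(z),\Theta(z))$ by $(\Phi(rz),\Theta(rz))$ for some $r>0$, and this preserves all the listed properties.

For (b), associate with a pair in $\mathcal E$ the sequence
\[
A_j=\diag(\Phi_0^{-1}\Phi_j,-\Phi_0^{-1}\Theta_j),\qquad 1\le j\le k.
\]
It depends analytically on the pair, it determines the pair once $\Phi_0$ is given, and it is stable exactly when the pair is causal and invertible. Replacing $z$ by $rz$ keeps $\Phi_0$ and the zero pattern, and replaces $A$ by $r\scl A$. Make this replacement with $r=1/h\{\vartheta(A)\}$ on all of $\mathcal E$, and with $r=h(A)$ on the causal invertible pairs. The two maps are analytic and act on $A$ as $\vartheta$ and $\varphi$, so they are inverse to each other.

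If $M(z)$ denotes the matrix \eqref{forward}, the replacement turns it into $\diag(r^{n_1},\ldots,r^{n_m})M(z/r)$. Both maps therefore preserve $\mathcal E^\circ$. Finally, for a pair in $\mathcal E^\circ$ the matrix $[\Phi(z),\Theta(z)]$ has rank $m$ everywhere, so $\Phi P_1+\Theta P_2=1_m$ for some polynomial matrices $P_1,P_2$. Then $\Phi^{-1}=P_1+KP_2$ and $\Theta^{-1}=K^{-1}P_1+P_2$. Hence the pair is causal and invertible exactly when $K$ and $K^{-1}$ have no poles in $|z|\le1$. The last assertion now follows from the result quoted from \cite{hd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Taking $L$ to be the span of $W$ shows that $g(W)$ is always a multiple of $W$.

(a) Let $e_1,e_2$ be the first two coordinate vectors, and let $A=te_1e_2'$ with $t=\sqrt{H/2}$. Since $A^2=0$, the matrix $A$ is stable and $f(A)=2t^2=H$. If $g(W)=A$, then $W=Te_1e_2'$ with $T\ne0$. Put
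\[
s=4|T|/t^2,\qquad\widetilde W=W+se_2e_1',
\]
and write $g(\widetilde W)=c\widetilde W$. The non-zero eigenvalues of $\widetilde W$ have modulus $\sqrt{|T|s}=2|T|/t$, so stability of $c\widetilde W$ gives $|cT|<t/2$. The $(1,2)$ entries of $g(W)$ and $g(\widetilde W)$ thus differ by more than $t/2$, while $\|W-\widetilde W\|=s$. It follows that $\Lambda s\ge t/2$, that is,
\[
\|W\|=|T|\ge\frac{t^3}{8\Lambda}=\frac H{16\Lambda}\|A\|.
\]

(b) Suppose that such a formula exists. Then $g$ is continuous. Let $\mathbb K$ be the countable field generated by the constants in the formula. Choose $W$ with entries algebraically independent over $\mathbb K$, and so close to $\diag(1,0,\ldots,0)$ that $\rho=\rho(W)>0$ is an eigenvalue. Over the field $\mathbb K(W)$, the characteristic polynomial of this generic matrix has the full symmetric group on $m$ letters as its Galois group; this is seen by specializing $W$ to the companion matrix of the general polynomial. Let $\mathbb F$ be the smallest subfield of $\mathbb C$ that contains $\mathbb K(W)$ and is closed under extraction of roots. Since $m\ge5$, Galois' criterion for solvability gives $\rho\notin\mathbb F$.

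Write $g(tW)=c(t)W$ for real $t$. The function $c$ is continuous and maps $\R$ onto $(-1/\rho,1/\rho)$. Consider the real functions that, for large $t$, are given by a convergent Laurent series in $t^{-1/N}$, for some integer $N\ge1$, with finitely many positive powers of $t$ and with coefficients in $\mathbb F$. This class contains the constants of the formula and the entries of $tW$. It is closed under arithmetic operations and under real roots, wherever these are defined: factor out the leading term and use the geometric or binomial series. It therefore contains $c$. Since $c$ is bounded, it has a limit in $\mathbb F$ as $t\to\infty$, and in the same way as $t\to-\infty$. The supremum $1/\rho$ of $c$ is not attained, so it is one of these two limits. This contradicts $\rho\notin\mathbb F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
For random fields, let $\G_n$ be the space of homogeneous matrix polynomials $F=\sum_{|\alpha|=n}F_\alpha z^\alpha$, with
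\[
\|F\|^2=\sum_\alpha\omega(\alpha)\|F_\alpha\|^2,\qquad\omega(\alpha)=7^d\prod_{i=1}^d(1+\alpha_i)^2 .
\]
For each $n\ge0$,
\[
\sum_{i=0}^n\frac1{(i+1)^2(n-i+1)^2}=\frac1{(n+2)^2}\sum_{i=0}^n\Big(\frac1{i+1}+\frac1{n-i+1}\Big)^2\le\frac{2\pi^2/3}{(n+2)^2}<\frac7{(n+1)^2}.
\]
Taking products over the coordinates gives $\sum_{\beta+\nu=\alpha}\{\omega(\beta)\omega(\nu)\}^{-1}\le\omega(\alpha)^{-1}$. By the Cauchy--Schwarz inequality,
\[
\omega(\alpha)\|(FG)_\alpha\|^2\le\sum_{\beta+\nu=\alpha}\omega(\beta)\omega(\nu)\|F_\beta\|^2\|G_\nu\|^2,
\]
and summing over $\alpha$ proves \eqref{submult}.

The $\Psi_n$ are the homogeneous parts of the Taylor series of $(1_m-\sum_\alpha A_\alpha z^\alpha)^{-1}$. If the field is causal, this function is holomorphic on a larger polydisc, so its coefficients decay geometrically and $A\in\St$. If $A\in\St$, the coefficients are absolutely summable because $\sum_\alpha1/\omega(\alpha)<\infty$. The series then inverts the polynomial on the closed polydisc, and the field is causal. Now apply Theorem~\ref{thm:general}. The constant factor $7^d$ in the squared norm does not affect a Lipschitz constant.

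For mixtures, let $\G_n$ be the space of matrix-valued functions of $n$ regimes, with $\|F\|^2=\mathbb E\|F(s_1,\ldots,s_n)\|^2$ and
\[
(FG)(s_1,\ldots,s_{a+b})=F(s_1,\ldots,s_a)\,G(s_{a+1},\ldots,s_{a+b}).
\]
Independence of the regimes gives \eqref{submult}. The coefficient $A_j$ ranges over the subspace $L_j\subset\G_j$ of functions of the first argument only. Iterating the model gives the expansion $\sum_n\Psi_n(s_t,\ldots,s_{t-n+1})Z_{t-n}$. Its terms are orthogonal and $\Sigma$ is positive definite, so it converges in mean square exactly when $A\in\St$. Apply Theorem~\ref{thm:general} and restrict to the structure $L_1\times\cdots\times L_k$.

In both cases each coefficient matrix is multiplied by a positive number, so zeros, signs and ranks are preserved.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
The density follows from Theorem~\ref{thm:main}(d) by a change of variables. A $\Lambda$-Lipschitz function of a standard normal vector deviates from its mean by at least $\epsilon$ with probability at most $2\exp\{-\epsilon^2/(2\Lambda^2)\}$ \cite[Theorem 5.6]{blm}. Since $T\circ\vartheta$ is $\Lambda_\gamma$-Lipschitz, this gives the first inequality.

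For the second, put $W^0=\varphi(A^0)$ and $\epsilon_0=\epsilon/\Lambda_\gamma$. By Theorem~\ref{thm:main}(c), the probability is at least
\[
P(\|W-W^0\|\le\epsilon_0)=e^{-\|W^0\|^2/(2\sigma^2)}\;\mathbb E\big[e^{-\langle W,W^0\rangle/\sigma^2}\,\mathbf 1\{\|W\|\le\epsilon_0\}\big].
\]
By the symmetry of $W$, the exponential inside the expectation can be replaced by $\cosh(\langle W,W^0\rangle/\sigma^2)$, which is at least one.
\end{proof}

\end{document}
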